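# Enclosing Balls Beyond Hilbert Spaces: Tight Dimension-Free Iteration Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The ball vector machine (BVM) finds a $(1+\epsilon)$-approximate enclosing ball in $O(1/\epsilon)$ iterations without searching for furthest points. This bound does not depend on the dimension, but it requires a Hilbert norm. In this paper, we obtain dimension-free bounds for norms that need not even be strictly convex. Suppose that the distances in any number of feature spaces are combined by a monotone norm that is $q$-concave with constant $M$, for a fixed $q\ge2$. We show that $O((M/\epsilon)^q\log(1/\epsilon))$ iterations suffice, and that for $M\ge2$ this is optimal, including the logarithm. Moreover, every family of monotone norms either admits a dimension-free bound polynomial in $1/\epsilon$, or admits no dimension-free bound for any $\epsilon<1/2$. For the $\ell_p$ norms, we determine the optimal number of iterations for all $1\le p<\infty$. In particular, it is $\Theta(1/\epsilon^2)$ for $\ell_1$, and a closed-form update attains it. A similar update gives a dimension-free bound for the trace norm.

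## 1. Introduction

Many kernel methods can be trained by enclosing a set of points in a small ball. The core vector machine (CVM) (Tsang et al., 2005) does this by repeatedly computing the minimum enclosing ball (MEB) of a growing core-set. The ball vector machine of Tsang, Kocsor and Kwok (2007), which builds on Panigrahy (2004), fixes the radius $r$ and moves the center toward a point that is not yet covered. Their main result is that $O(1/\epsilon)$ iterations give a $(1+\epsilon)$-approximation when $r$ equals the MEB radius $R^*$, whatever the number of points and the dimension.

In a Hilbert space, the order $1/\epsilon$ is optimal, and it also follows from the analysis of Bădoiu and Clarkson (2003). Later work on Euclidean balls has improved other resources, such as the running time (Carmon et al., 2023) and the one-pass approximation ratio (Giliberti et al., 2026).

However, many learning problems use other norms. Several kernels are commonly combined by an $\ell_p$ norm (Kloft et al., 2011), and matrices are compared in the trace norm. For arbitrary norms, dimension-free core-sets do not exist (Brandenberg & König, 2013). For uniformly convex norms, dimension-free bounds follow from mirror descent (Nemirovski & Yudin, 1983; Srebro et al., 2011), and core-sets from the Helly-type theorem of Ivanov (2024). For the $\ell_1$ and trace norms in dimension $m$, mirror descent gives $O(\epsilon^{-2}\log m)$ iterations (Kakade et al., 2012). The closest dimension-free result that we know in this regime is due to Carmel et al. (2025). They construct a core-set that approximates the optimal radius in $\ell_1$, but it does not locate a center.

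In this paper, we characterize the monotone norms for which the dimension-free guarantee of the BVM can be achieved. We also obtain the following bounds, for every $r\ge R^*$ and every choice of uncovered points. The lower bounds hold for all randomized algorithms.

| Norm | Number of iterations |
|---|---|
| worst $q$-concave monotone norm with constant $M\ge2$ | $\Theta_q((M/\epsilon)^q\log(1/\epsilon))$ |
| $\ell_p$ combination, $1\le p\le2$ | $\Theta(1/(\epsilon\max\{\epsilon,p-1\}))$ |
| $\ell_p$ combination, $2\le p<\infty$ | $\Theta_p(1/\epsilon^{p-1})$ |
| trace norm | $O(1/\epsilon^4)$ and $\Omega(1/\epsilon^2)$ |

The case $p=2$ is the bound of Tsang et al. (2007). The main new upper bounds are those that use no uniform convexity. They cannot come from an argument that tolerates a constant-factor change of norm, as the mirror descent analysis does: we exhibit a norm within a factor 3 of $\ell_1$ that needs $\Omega(\log m)$ iterations.

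Section 2 reviews the BVM. Section 3 presents the new algorithms, and Section 4 the lower bounds. The last section states what remains open.

## 2. Ball Vector Machine

Let $\mathcal S$ be a finite subset of a Hilbert space with norm $|\cdot|$, and let $B(c^*,R^*)$ be its MEB. The multi-scale BVM starts at a point of $\mathcal S$ and runs stages with tolerances $\eta=1/2,1/4,\dots,\epsilon$. While some $z\in\mathcal S$ has $|c-z|>(1+\eta)r$, it replaces $c$ by
$$c^+=\beta c+(1-\beta)z,\qquad \beta=r/|c-z|.$$
For $r>R^*$, Tsang et al. (2007) conjectured an iteration count between $O(1/\epsilon)$ and $O(1/\epsilon^2)$. We first note that the smaller bound holds.

**Proposition 1.** *The multi-scale BVM takes $O(1/\epsilon)$ iterations for every $r\ge R^*$.*

*Proof.* Fix a stage and let $K=(1+\eta)r^2-(R^*)^2$. As $c^*$ is a convex combination of points of $\mathcal S$ at distance $R^*$ from it, $\max_z|c-z|^2\ge(R^*)^2+|c-c^*|^2$ for every $c$. The stage starts with all points within $(1+2\eta)r$ of $c$, so initially $|c-c^*|^2\le6K$. In an update, $1/\beta>1+\eta$ and
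$$|c^+-c^*|^2=\beta|c-c^*|^2+(1-\beta)\big(|z-c^*|^2-r^2/\beta\big)\le\beta|c-c^*|^2-(1-\beta)K.$$
Thus $|c-c^*|^2+K$ shrinks by a factor of at least $1+\eta$ while staying in $[K,7K]$. The stage has $O(1/\eta)$ iterations, and we sum over the stages. □

The identity in this proof is special to Hilbert norms, so other norms require a different argument.

## 3. Enclosing Balls with General Norms

**Definition 1.** *(**Enclosing ball** $\mathrm{EB}(\mathcal S,r)$) Let $\mathcal S$ be a finite subset of a normed space with MEB $B(c^*,R^*)$. An algorithm is given $r\ge R^*$, $\epsilon\in(0,1]$ and one point of $\mathcal S$, and proposes centers $c_0,c_1,\dots$. It stops when $\mathcal S\subseteq B(c_t,(1+\epsilon)r)$. Otherwise an adversary returns a point $z_t\in\mathcal S$ outside this ball, called a violator. Each violator counts as one iteration.*

Throughout this section, we move the given point to the origin and scale so that $r=1$. Then
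$$\|c^*\|\le1,\qquad\|c^*-z\|\le1,\qquad\|z\|\le2\qquad(z\in\mathcal S).\tag{1}$$

In Sections 3.1–3.3, a point $x=(x_1,\dots,x_m)$ has $m$ blocks. Block $j$ lies in a nonzero real Hilbert space $\mathcal H_j$, such as the feature space of the $j$th kernel. The norm is
$$\|x\|=N(|x_1|,\dots,|x_m|),$$
where $N$ is a *monotone* norm on $\mathbb R^m$: $N(a)\le N(b)$ whenever $|a_j|\le|b_j|$ for all $j$. The BVM has $m=1$. Products, powers and inequalities of vectors in $\mathbb R^m$ are taken coordinatewise.

**Definition 2.** *Let $2\le s\le q<\infty$. The norm $N$ is $(q,s)$-concave with constant $M$ if every finite family $a_i\in\mathbb R^m_+$ satisfies*
$$\Big(\sum_iN(a_i)^q\Big)^{1/q}\le M\,N\Big(\big(\textstyle\sum_ia_i^s\big)^{1/s}\Big).$$
*When $s=q$, it is called $q$-concave.*

This is a standard notion for Banach lattices (Lindenstrauss & Tzafriri, 1979). By Minkowski's inequality, $\ell_p$ is $q$-concave with $M=1$ for $p\le q$. Elastic-net norms $\|a\|_1+\beta\|a\|_2$ and overlapping group norms $\sum_Gw_G\|a_G\|_2$ are 2-concave with $M=1$.

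Section 3.1 gives an algorithm for concave norms, and Section 3.2 applies it to every monotone norm. Sections 3.3 and 3.4 treat the $\ell_p$ and trace norms. Section 3.5 derives core-sets.

### 3.1. $(1+\epsilon)$-Approximation Algorithm for Concave Norms

We choose the smallest solution consistent with the violators seen so far, as in online maximum margin algorithms (Li & Long, 2002). To gain curvature, size is measured with an exponent slightly above one. In $p$-norm algorithms, this exponent is about $1+1/\log m$ (Gentile, 2003). We will instead split each block of the center by order of magnitude, which allows the exponent to depend on $\epsilon$ alone. Dyadic scales are used in a related way in parameter-free online learning (Foster et al., 2017).

#### 3.1.1. Splitting the Center by Scale

Set $\delta=\epsilon/24$ and $L=\ln(1/\delta^2)$. Consider first a single block $\mathcal H$. A *split vector* is a finitely supported sequence $v=(v_k)_{k\in\mathbb Z}$ in $\mathcal H$. The *window* of $z\in\mathcal H$ is the finite set $I(z)=\{k:\delta|z|\le2^k\le|z|/\delta\}$. Define
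$$\ell(v,z)=\Big|z-\sum_{k\in I(z)}v_k\Big|+\sum_{k\notin I(z)}|v_k|,\qquad
\rho(v)=\sum_k2^{-k/L}|v_k|^{1+1/L},$$
$$D(v)=\sum_{k:\,v_k\ne0}\Big(1-\frac{\delta^22^k}{|v_k|}\Big)_+v_k .$$
The functions $\ell(\cdot,z)$ and $\rho$ are convex. They play the roles of distance and size. The map $D$ recovers a center by soft-thresholding each scale.

With $m$ blocks, a split vector has one such sequence per block, and the three maps act blockwise. Thus $\ell(v,z)$ and $\rho(v)$ lie in $\mathbb R^m_+$.

**Lemma 1.** *(a) There is a split vector $v^*$ with $N(\rho(v^*))\le1$ and $N(\ell(v^*,z))\le1+8\delta$ for all $z\in\mathcal S$.*

*(b) For every $v$ and every $z\in\mathcal S$, $\|D(v)-z\|\le N(\ell(v,z))+4\delta$.*

*Proof.* We work in one block, where $u$ denotes the block of $c^*$.

(a) If $u=0$, take $v^*=0$. Otherwise choose $k$ with $|u|\le2^k<2|u|$, set $v_k^*=u$, and set the other entries to zero. Then $\rho(v^*)\le|u|$.

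If $u=0$ or $k\in I(z)$, then $\ell(v^*,z)=|u-z|$. In the remaining case, $|u|<\delta|z|$ or $|z|<2\delta|u|$, and so
$$\ell(v^*,z)=|u|+|z|\le|u-z|+2\min\{|u|,|z|\}\le|u-z|+2\delta|z|+4\delta|u|.$$
Apply $N$ and use (1).

(b) Thresholding moves $v_k$ by at most $\delta^22^k$ and does not increase its norm. Hence
$$|D(v)-z|\le\ell(v,z)+\sum_{k\in I(z)}\delta^22^k\le\ell(v,z)+2\delta|z|.$$
Again apply $N$ and use (1). □

#### 3.1.2. Stability of the Center

The next lemma shows that $\rho$ is curved along any direction in which the center moves.

**Lemma 2.** *For split vectors $v,w$ in one block, let*
$$A=\frac{\rho(v)+\rho(w)}2,\qquad B=\rho\Big(\frac{v+w}2\Big),\qquad E=\frac{|D(v)-D(w)|}{4e}.$$
*Then $A^s\ge B^s+E^s/L$ for every $s\ge2$.*

*Proof.* Put $\mu_k=\max\{|v_k|,|w_k|\}$, $d_k=|v_k-w_k|$ and $\omega_k=(\mu_k/2^k)^{1/L}$, omitting indices with $\mu_k=0$. Then $\sum_k\omega_k\mu_k\le2A$.

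The function $|x|^{1+1/L}$ is continuously differentiable. On $0<|x|\le\mu_k$, its Hessian is at least $\mu_k^{1/L-1}/L$ times the identity. Therefore
$$A-B\ge\frac1{8L}\sum_k\frac{\omega_kd_k^2}{\mu_k}.\tag{2}$$

Soft-thresholding is 1-Lipschitz. It sends both $v_k$ and $w_k$ to zero unless $\mu_k>\delta^22^k$, and in that case $\omega_k>1/e$. Hence $E\le\frac14\sum_k\omega_kd_k$.

Since $d_k\le2\mu_k$, this gives $E\le A$. By Cauchy–Schwarz and (2), it also gives
$$E^2\le\frac1{16}\Big(\sum_k\omega_k\mu_k\Big)\Big(\sum_k\frac{\omega_kd_k^2}{\mu_k}\Big)\le LA(A-B).$$
Thus $A^s-B^s\ge A^{s-1}(A-B)\ge A^{s-2}E^2/L\ge E^s/L$. □

#### 3.1.3. Convergence

Let $N$ be $(q,s)$-concave with constant $M$. We combine the blocks in the manner of the classical renorming and uniform convexity arguments for lattices (Lindenstrauss & Tzafriri, 1979, Sections 1.d and 1.f). Define
$$\Phi(a)=\sup\Big\{\sum_iN(\theta_ia)^q:\ \theta_i\in\mathbb R^m_+,\ \sum_i\theta_i^s\le\mathbf 1\Big\},$$
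where the supremum is over finite families. The function $\Phi$ is convex and monotone on $\mathbb R_+^m$, and $N^q\le\Phi\le M^qN^q$. In particular, $\Phi=N^q$ when $M=1$.

For $a,b,d\in\mathbb R^m_+$,
$$a^s\ge b^s+d^s\quad\Longrightarrow\quad\Phi(a)\ge\Phi(b)+N(d)^q.\tag{3}$$
Indeed, given a family $(\theta_i)$ for $b$, use the vectors $\theta_ib/a$ together with $d/a$ as a family for $a$, with $0/0=0$.

> **Algorithm 1** Approximation algorithm for concave norms.
>
> 1: Initialize $v^0=0$ and $t=0$.
>
> 2: Propose $c_t=D(v^t)$. Stop if there is no violator. Otherwise receive $z_t$.
>
> 3: Let $v^{t+1}$ minimize $\Phi(\rho(v))$ subject to $N(\ell(v,z_\tau))\le1+8\delta$ for all $\tau\le t$.
>
> 4: Increase $t$ by one and return to Step 2.

Step 3 is a convex program, and it is feasible by Lemma 1(a). In each block, we may zero the scales outside all windows seen so far, and project the others onto the span of the observed blocks. This increases neither the objective nor any constraint. The program is thus finite-dimensional and coercive, so its minimum is attained. It uses the data only through inner products within blocks, that is, through kernel values.

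**Proposition 2.** *Algorithm 1 obtains a $(1+\epsilon)$-approximation of $\mathrm{EB}(\mathcal S,r)$ in at most $\frac12(22M/\epsilon)^qL^{q/s}$ iterations. For a $q$-concave norm, this is*
$$(22M/\epsilon)^q\ln(24/\epsilon).$$

*Proof.* By Lemma 1(b), $\|c_{t+1}-z_t\|\le1+12\delta=1+\epsilon/2$. Since $z_t$ is a violator for $c_t$, we have $\|c_{t+1}-c_t\|>\epsilon/2$.

Apply Lemma 2 to $v^t,v^{t+1}$ in each block, obtaining $A,B,E\in\mathbb R^m_+$ with $N(E)>\epsilon/(8e)$. By (3),
$$\Phi(A)\ge\Phi(B)+(\epsilon/8e)^qL^{-q/s}.$$
Write $\Phi_t=\Phi(\rho(v^t))$. Convexity gives $\Phi(A)\le(\Phi_t+\Phi_{t+1})/2$. The midpoint of $v^t$ and $v^{t+1}$ satisfies the constraints that define $v^t$, so $\Phi(B)\ge\Phi_t$. Hence
$$\Phi_{t+1}-\Phi_t\ge2(\epsilon/8e)^qL^{-q/s}.$$
Finally, $0\le\Phi_t\le\Phi(\rho(v^*))\le M^q$ for all $t$, and $8e<22$. □

### 3.2. Arbitrary Monotone Norms

Let $h(N)\ge1$ be the largest number of disjointly supported vectors $a_i\in\mathbb R^m_+$ with $N(a_i)\ge3/4$ and $N(\sum_ia_i)\le1$. This is the dimension of the largest approximate copy of $\ell_\infty$ spanned by disjoint vectors. Its link with concavity is classical. We include a short quantitative version, which uses the blocking argument of James (1964).

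**Proposition 3.** *For every monotone norm $N$, Algorithm 1 with suitable $q$ and $s$ takes at most*
$$(26\sqrt L/\epsilon)^{7\ln(2h(N)+2)}$$
*iterations.*

*Proof.* Write $h=h(N)$. Any $h+1$ disjoint nonnegative vectors of norm at least $\nu>0$ have a sum of norm greater than $4\nu/3$. By grouping, any $(h+1)^k$ of them have a sum of norm at least $(4/3)^k\nu$.

Define $q$ by $(4/3)^{q/2}=2h+2$, so that $2\le q\le7\ln(2h+2)$. Let $b_i\ge0$ be disjoint with $N(\sum_ib_i)\le1$. Fewer than $(h+1)^{k+1}$ of them have norm above $(3/4)^{k+1}$. Therefore
$$\sum_iN(b_i)^{q/2}\le\sum_{k\ge0}(h+1)^{k+1}(3/4)^{kq/2}=2h+2.\tag{4}$$

Now take any $a_i\ge0$, scaled so that $a=(\sum_ia_i^2)^{1/2}$ has $N(a)=1$. Assign each coordinate $j$ in the support of $a$ to a random index, choosing $i$ with probability $(a_i^2/a^2)_j$. Let $b_i$ be the restriction of $a$ to the coordinates assigned to $i$. Then $\mathbb Eb_i=a_i^2/a$.

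For every $\tau>0$, we have $2a_i\le\tau a+\mathbb Eb_i/\tau$. Taking norms and optimizing $\tau$ gives $N(a_i)^2\le N(\mathbb Eb_i)$. By Jensen's inequality and (4), $\sum_iN(a_i)^q\le(4/3)^{q/2}$. So $N$ is $(q,2)$-concave with $M=\sqrt{4/3}$, and Proposition 2 applies. □

### 3.3. Faster Approximation for $\ell_p$ Norms

In this section, $N$ is the $\ell_p$ norm.

#### 3.3.1. Closed-Form Updates for $1\le p\le2$

Here both the logarithm and the convex program can be removed. The blocks are updated separately, so we drop the block index. In each block, set
$$n_t=t+100,\quad Z_t=\sum_{\tau<t}|z_\tau|^p,\quad\mu_t=(Z_t/n_t)^{1/p},\quad\lambda_t=\sqrt{n_t}\,\mu_t^{p-1},\quad\kappa_t=\frac{4\mu_t}{\lambda_t},$$
with $\lambda_t=\kappa_t=0$ while $Z_t=0$.

> **Algorithm 2** Approximation algorithm for $\ell_p$, $1\le p\le2$.
>
> 1: Initialize $t=0$, and $\theta_0=0$ in each block.
>
> 2: Propose the center with blocks $c_t=-\kappa_t\theta_t$. Stop if there is no violator. Otherwise receive $z_t$.
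>
> 3: In each block, let $g_t=p|c_t-z_t|^{p-2}(c_t-z_t)$, or $0$ if $c_t=z_t$. Let $\theta_{t+1}$ be the projection of $\theta_t+g_t$ onto $\{|\theta|\le\lambda_{t+1}\}$.
>
> 4: Increase $t$ by one and return to Step 2.

**Proposition 4.** *Algorithm 2 takes $O(1/\epsilon^2)$ iterations, with an absolute constant.*

*Proof.* We use a dual potential, as in Shalev-Shwartz and Singer (2007). In one block, define
$$F_t(x)=100|x|^p+\sum_{\tau<t}|x-z_\tau|^p,\qquad W_t(\theta)=\inf_x\{F_t(x)-\langle\theta,x\rangle\},$$
and $P_t=W_t(\theta_t)-\kappa_t|\theta_t|^2/2$. Note that $P_0=0$.

We claim that for $|\theta|\le5\lambda_t$, the infimum is attained in $\{|x|\le4\mu_t\}$. This is clear if $Z_t=0$. Otherwise $|\theta|\le n_t\mu_t^{p-1}/2$. If $|x|=a\mu_t$ with $a>4$, Minkowski's inequality gives
$$F_t(x)-\langle\theta,x\rangle\ge n_t\mu_t^p\big((a-1)^p-a/2\big)>n_t\mu_t^p=F_t(0),$$
which proves the claim.

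Next we show that
$$P_{t+1}\ge P_t+|c_t-z_t|^p-\frac{8(4\mu_t+|z_t|)^p+50|z_t|^p}{\sqrt{n_t}}.\tag{5}$$
All terms vanish if $Z_{t+1}=0$, so assume $Z_{t+1}>0$. We have $|c_t|\le4\mu_t\le Z_{t+1}^{1/p}$ and $|z_t|\le Z_{t+1}^{1/p}$. Since $(p-1)/p\le1/2$, the sequence $\lambda_t$ is nondecreasing and
$$|g_t|\le2(4\mu_t+|z_t|)^{p-1}\le4Z_{t+1}^{(p-1)/p}\le4\lambda_{t+1}.$$
Thus $\hat\theta=\theta_t+g_t$ satisfies $|\hat\theta|\le5\lambda_{t+1}$.

Suppose the projection moves $\hat\theta$ by a distance $d$. By the claim, it lowers $W_{t+1}$ by at most $4\mu_{t+1}d$. It lowers $\kappa_{t+1}|\theta|^2/2$ by at least $\kappa_{t+1}\lambda_{t+1}d=4\mu_{t+1}d$. Hence
$$P_{t+1}\ge W_{t+1}(\hat\theta)-\kappa_{t+1}|\hat\theta|^2/2.$$
As $g_t$ is a subgradient of $|\cdot-z_t|^p$ at $c_t=-\kappa_t\theta_t$,
$$W_{t+1}(\hat\theta)\ge W_t(\theta_t)+|c_t-z_t|^p+\kappa_t\langle g_t,\theta_t\rangle.$$
Combining the two inequalities gives
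$$P_{t+1}\ge P_t+|c_t-z_t|^p-\kappa_t|g_t|^2/2-(\kappa_{t+1}-\kappa_t)|\hat\theta|^2/2.$$

When $Z_t>0$, we have $\kappa_t=4\mu_t^{2-p}/\sqrt{n_t}$. So the first error term is at most $8(4\mu_t+|z_t|)^p/\sqrt{n_t}$. Since $(2-p)/p\in[0,1]$, we also have $\kappa_t\ge\kappa_{t+1}Z_t/Z_{t+1}$. Both facts are trivial when $Z_t=0$. Using $\kappa_{t+1}\lambda_{t+1}^2=4Z_{t+1}/\sqrt{n_{t+1}}$, the second error term is at most $50|z_t|^p/\sqrt{n_t}$. This proves (5).

Now sum over the blocks. By (1), the vectors formed by the values $\mu_t$ and by the values $|z_t|$ have $\ell_p$ norm at most 2. The total error in (5) is therefore at most $1000/\sqrt{n_t}$. After $T$ iterations, the total potential is at least $(1+\epsilon)T-2000\sqrt T$.

On the other hand, evaluating at a minimizer of $F_T$ gives, in each block,
$$P_T\le\min F_T+4\mu_T\lambda_T\le F_T(c^*)+4Z_T/\sqrt{n_T}.$$
By (1), the total is at most $100+T+16\sqrt T$. Hence $\epsilon T\le100+2016\sqrt T$. □

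#### 3.3.2. The Uniformly Convex Range

For $p>1$, the argument of Bădoiu and Clarkson (2003) adapts directly. Related rates are known for uniformly convex minimization (Juditsky & Nesterov, 2014). We give the argument to complete the table.

Let $q=\max\{p,2\}$ and $\gamma=\min\{p-1,1\}$. In $L_p$,
$$\Big\|\frac{x+y}2\Big\|^q+\gamma\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2\tag{6}$$
(Clarkson, 1936; Ball et al., 1994). This also holds for our norm, since Gaussian variables embed each $\mathcal H_j$ linearly and isometrically in $L_p$.

**Proposition 5.** *Let $1<p<\infty$. Proposing the MEB center of the points seen so far takes $O(q2^q\epsilon^{1-q}/\gamma)$ iterations.*

*Proof.* Let $B(c_t,R_t)$ be the MEB of the points seen before $z_t$, and put $d_t=1+\epsilon-R_t\in[\epsilon,2]$. One of these points, say $z$, is at distance at least $R_t$ from $(c_t+c_{t+1})/2$. The triangle inequality at $z_t$ gives $\|c_t-c_{t+1}\|>d_{t+1}$. Applying (6) to $c_t-z$ and $c_{t+1}-z$,
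$$q(d_t-d_{t+1})\ge R_{t+1}^q-R_t^q\ge2\gamma(d_{t+1}/2)^q.$$
So at most $1+q2^qa^{1-q}/\gamma$ of the $d_t$ lie in $[a,2a)$. Sum over the values $a=\epsilon,2\epsilon,4\epsilon,\dots$ that are at most 2. □

### 3.4. The Trace Norm

Now $\mathcal S$ consists of real matrices of any size, and $\|\cdot\|$ is the sum of the singular values.

It suffices to treat symmetric matrices. Indeed, the map $z\mapsto\tilde z=\frac12\left(\begin{smallmatrix}0&z\\z'&0\end{smallmatrix}\right)$ is an isometry. If a symmetric $c$ has upper right block $b$, then $\|2b-z\|\le\|c-\tilde z\|$, because deleting both diagonal blocks does not increase the trace norm. So we may propose $2b$, and any violator for it gives a violator for $c$.

In this subsection, $|z|$ and $\operatorname{sgn}z$ are defined through the eigenvalues. Let $Z_t=\sum_{\tau<t}|z_\tau|$, $\kappa_0=1$, and $\kappa_t=t^{-5/4}$ for $t\ge1$.

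> **Algorithm 3** Approximation algorithm for the trace norm.
>
> 1: Initialize $\theta_0=0$ and $t=0$.
>
> 2: Propose $c_t=-\kappa_t(Z_t\theta_t+\theta_tZ_t)$. Stop if there is no violator. Otherwise receive $z_t$.
>
> 3: Obtain $\theta_{t+1}$ by clipping the eigenvalues of $\hat\theta=\theta_t+\operatorname{sgn}(c_t-z_t)$ to $[-\sqrt{t+1},\sqrt{t+1}]$.
>
> 4: Increase $t$ by one and return to Step 2.

**Proposition 6.** *Algorithm 3 takes at most $(20/\epsilon)^4$ iterations.*

*Proof.* For the analysis, we maintain symmetric matrices $G_\tau$, $\tau<t$, with $-I\preceq G_\tau\preceq I$ and $\sum_\tau G_\tau=\theta_t$. The potential is
$$P_t=-\sum_{\tau<t}\operatorname{tr}(G_\tau z_\tau)-\kappa_t\operatorname{tr}(Z_t\theta_t^2).$$

Put $n=t+1$, and first append $G_t=\operatorname{sgn}(c_t-z_t)$. Then
$$-\operatorname{tr}(G_tz_t)=\|c_t-z_t\|-\operatorname{tr}(G_tc_t).$$
Using $\kappa_n\le\kappa_t$, $\operatorname{tr}Z_t\le2t$ and $\hat\theta^2\preceq4nI$, we also have
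$$\kappa_n\operatorname{tr}(Z_n\hat\theta^2)\le\kappa_t\operatorname{tr}(Z_t\theta_t^2)-\operatorname{tr}(G_tc_t)+3n^{-1/4}+8n^{-1/4}.$$
Before clipping, the potential has therefore risen by at least $\|c_t-z_t\|-11n^{-1/4}$.

Let $Y=\hat\theta-\theta_n$, so that $|Y|\preceq I$. Define positive semidefinite matrices $J,K$, both functions of $\hat\theta$, by
$$J^2=|Y|(|\hat\theta|+nI)^{-1},\qquad K^2=I-J^2.$$
Replace each of the $n$ matrices $G_\tau$ by $KG_\tau K-J(\operatorname{sgn}\hat\theta)J$. These still lie between $-I$ and $I$. Their sum is $\hat\theta-J^2(|\hat\theta|+nI)\operatorname{sgn}\hat\theta=\theta_n$.

The change in $G_\tau$ is $(K-I)G_\tau K+G_\tau(K-I)-J^2\operatorname{sgn}\hat\theta$. The matrices $0\preceq I-K\preceq J^2\preceq|Y|/n$ commute. Hence $\operatorname{tr}(G_\tau z_\tau)$ changes by at most
$$\frac3n\|Yz_\tau\|\le\frac3n\sqrt{2\operatorname{tr}(|z_\tau|Y^2)},$$
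where we used Cauchy–Schwarz and (1). With $y=\sqrt{\operatorname{tr}(Z_nY^2)/n}$, these changes total at most $3\sqrt2\,y$.

Meanwhile $\hat\theta^2-\theta_n^2\succeq2\sqrt n\,Y^2$, so the subtracted quadratic term falls by at least $2n^{1/4}y^2$. Clipping thus costs at most $3\sqrt2\,y-2n^{1/4}y^2\le3n^{-1/4}$.

After $T$ iterations, $P_T\ge(1+\epsilon)T-14\sum_{n=1}^Tn^{-1/4}\ge(1+\epsilon)T-19T^{3/4}$. By (1),
$$P_T\le\sum_{\tau<T}\operatorname{tr}\big(G_\tau(c^*-z_\tau)\big)-\operatorname{tr}(\theta_Tc^*)\le T+\sqrt T.$$
Hence $\epsilon T\le20T^{3/4}$. □

### 3.5. Linking EB with Core-Sets

**Proposition 7.** *Let $T$ be any of the bounds in Propositions 2–6. In the corresponding norm, every finite $\mathcal S$ has a subset of at most $T+2$ points whose MEB radius is at least $R^*/(1+\epsilon)$.*

*Proof.* Assume $R^*>0$, and run the algorithm with $0<r<R^*/(1+\epsilon)$. Every center then has a violator. As long as the points seen fit in a ball of radius $r$, the run is a valid run on those points. So they cease to fit after at most $T+1$ violators. Let $r$ tend to $R^*/(1+\epsilon)$, and note that $\mathcal S$ has finitely many subsets. □

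## 4. Lower Bounds

All the lower bounds come from one adversary argument, in the style of Littlestone (1988). The examples use scalar blocks. They embed in any $\mathcal H_1,\dots,\mathcal H_m$ by fixing a unit vector in each block.

**Lemma 3.** *Suppose that $\|x_i\|>(1+\epsilon)r$ for $i=1,\dots,n$, and that for every $\sigma\in\{\pm1\}^n$ the set $\mathcal S_\sigma=\{0,\sigma_1x_1,\dots,\sigma_nx_n\}$ fits in a ball of radius $r$. Then every randomized algorithm, given the point $0$, needs at least $n/2$ iterations in expectation on some $\mathcal S_\sigma$.*

*Proof.* For every $c$ and $i$, the triangle inequality gives a sign $\pi_i(c)$ such that $-\pi_i(c)x_i$ lies outside $B(c,(1+\epsilon)r)$. The adversary returns $\sigma_ix_i$ for the least $i$ with $\pi_i(c)\ne\sigma_i$, whenever there is one. The algorithm cannot stop unless $\pi(c)=\sigma$, and we may assume that it stops almost surely.

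Let $\sigma$ be uniform and fix $i$. Consider the first center $c$ with $\pi_l(c)=\sigma_l$ for all $l<i$. All earlier answers have indices below $i$, so $c$ depends only on $\sigma_1,\dots,\sigma_{i-1}$ and the algorithm's random bits. With probability $1/2$, index $i$ is then returned. Sum over $i$. □

### 4.1. Concave Norms

We first show that Proposition 2 is tight for $q$-concave norms.

**Proposition 8.** *For $q\ge2$, $M\ge2$ and $\epsilon\le1/4$, some monotone norm that is $q$-concave with constant $M$ requires at least $\frac12\lfloor(M/(4\epsilon))^q\rfloor\lfloor\log_2(1/\epsilon)\rfloor$ iterations.*

*Proof.* Let $d=\lfloor\log_2(1/\epsilon)\rfloor$, $K=2^d\ge4$ and $G=\lfloor(MK/2)^q\rfloor$. Use $G$ groups of $K$ coordinates, with the coordinates in a group indexed by $\omega\in\{\pm1\}^d$. Writing $a^{(b)}$ for group $b$, define
$$N_1(a)=\Big(\sum_b\|a^{(b)}\|_1^q\Big)^{1/q},\qquad N(a)=\max\Big\{\frac{N_1(a)}M,\ \max_b\|a^{(b)}\|_1\Big\}.$$
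By Minkowski's inequality, $N_1$ is $q$-concave with constant 1. As $N\le N_1\le MN$, the norm $N$ is $q$-concave with constant $M$.

For $b\le G$ and $l\le d$, let $x_{bl}$ be supported on group $b$, with entry $\omega_l/K$ at $\omega$. Its norm is 1. Given signs $\sigma_{bl}$, let $c$ have the entry $1/K$ at $\omega=(\sigma_{b1},\dots,\sigma_{bd})$ in each group $b$, and zeros elsewhere.

The vector $c-\sigma_{bl}x_{bl}$ has $\ell_1$ norm $1-1/K$ in group $b$, and $1/K$ in each other group. Moreover,
$$(1+G/K^q)^{1/q}/M\le2^{1/q}/2<3/4\le1-1/K.$$
So all these points lie within $r=1-1/K$ of $c$. The origin does too, as $N(c)\le1/2$. Since $(1+\epsilon)r<1$, Lemma 3 applies with $n=Gd$. Finally, $K>1/(2\epsilon)$. □

### 4.2. Arbitrary Monotone Norms

**Proposition 9.** *Every monotone norm $N$ requires at least $h(N)/2$ iterations for every $\epsilon<1/2$. Hence, for any family of monotone norms:*

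- *if $h$ is bounded on the family, one polynomial in $1/\epsilon$ bounds the number of iterations for all its members;*
- *otherwise, no uniform bound exists for any $\epsilon<1/2$.*

*Proof.* Take $a_1,\dots,a_h$ from the definition of $h=h(N)$. Set $x_i=2a_i$ and $r=1$, so that $\|x_i\|\ge3/2$. For $c=\sum_l\sigma_la_l$, both $c$ and $c-\sigma_ix_i$ have coordinatewise absolute value $\sum_la_l$, and so have norm at most 1. Apply Lemma 3. The bounded case is Proposition 3. □

### 4.3. $\ell_p$ Norms

**Proposition 10.** *Let $\epsilon\le1/4$. In the worst case over $m$, the optimal number of iterations for $\ell_p$ is $\Theta(1/(\epsilon\max\{\epsilon,p-1\}))$ for $1\le p\le2$, with absolute constants, and $\Theta_p(\epsilon^{1-p})$ for $2\le p<\infty$.*

*Proof.* The upper bounds are Propositions 4 and 5. For the lower bounds, we apply Lemma 3 with unit vectors $x_i$ and $r=1-\epsilon$.

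For $p\ge2$, take $n=\lfloor(4\epsilon)^{1-p}\rfloor$, $x_i=e_i$ and $c=2\epsilon\sum_i\sigma_ie_i$. Both $\|c\|^p$ and $\|c-\sigma_ie_i\|^p$ are at most
$$(1-2\epsilon)^p+n(2\epsilon)^p\le(1-2\epsilon)^p+p\epsilon(1-2\epsilon)^{p-1}\le(1-\epsilon)^p.$$

For $p\le2$, put $\nu=\max\{\epsilon,p-1\}$. If $19\epsilon\nu>1$, it suffices to take $n=1$ and $c=\sigma_1x_1/2$. Otherwise let $n$ be the largest odd integer at most $1/(19\epsilon\nu)$. We work in $L_p$ of the uniform measure on $\{\pm1\}^n$, which is isometric to $\ell_p$ with $m=2^n$. Set
$$x_i(\omega)=\omega_i,\qquad c(\omega)=a\operatorname{sgn}\Big(\sum_l\sigma_l\omega_l\Big),\qquad a=\tfrac12\sqrt{\epsilon/\nu}.$$
Then $\|c\|\le1/2\le r$. Let $y=\sigma_i\omega_ic(\omega)$. Since $\mathbb E(\sum_l\omega_l)^4\le3n^2$, symmetry and Hölder's inequality give
$$\mathbb Ey=\frac an\,\mathbb E\Big|\sum_l\omega_l\Big|\ge\frac a{\sqrt{3n}}\ge\frac{5\epsilon}4.$$
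As $|y|=a\le1/2$, Taylor's theorem yields
$$\|c-\sigma_ix_i\|^p=\mathbb E(1-y)^p\le1-p\,\mathbb Ey+p(p-1)a^2\le1-p\epsilon\le r^p.\qquad\square$$

Placing the $p=1$ example on the diagonal gives the $\Omega(1/\epsilon^2)$ bound for the trace norm.

### 4.4. Norms Close to $\ell_1$

Finally, the bound for $\ell_1$ does not extend to all norms equivalent to it.

**Proposition 11.** *In dimension $n+2^n$, there is a norm with $\|x\|\le\|x\|_1\le3\|x\|$ that requires $n/2$ iterations for every $\epsilon<1$.*

*Proof.* Name the basis vectors $f_1,\dots,f_n$ and $e_\sigma$, $\sigma\in\{\pm1\}^n$. Let the unit ball be the symmetric convex hull of all the vectors $f_i$, $e_\sigma$ and $2\sigma_if_i-e_\sigma$. The stated comparison with $\ell_1$ follows.

Fix $i$, and consider the linear functional with values $1$ at $f_i$, $0$ at the other $f_l$, and $\sigma_i$ at $e_\sigma$. It is at most 1 in absolute value on all the generators. Hence $x_i=2f_i$ has norm 2. Since $\mathcal S_\sigma\subseteq B(e_\sigma,1)$, Lemma 3 applies with $r=1$. □

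## 5. Conclusion

A dimension-free iteration bound for enclosing balls requires neither an inner product nor uniform convexity. For monotone combinations of feature spaces, it exists exactly when the norms do not contain arbitrarily large approximate copies of $\ell_\infty$ on disjoint supports. Our bounds are tight for the class of $q$-concave norms and for every $\ell_p$ norm with $p<\infty$.

The results concern iteration counts, and we have not tested the algorithms experimentally. Algorithms 2 and 3 have explicit updates. Algorithm 1 and the method of Proposition 5 solve a convex program in each iteration, and we claim no running time for evaluating $\Phi$ when $M>1$. For the trace norm, the optimal exponent of $1/\epsilon$ lies between 2 and 4 and remains open.
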